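# Local Computation with Conditional Gaussian Distributions by Forward Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the propagation scheme of Lauritzen and Jensen (2001) is well defined and, in exact arithmetic, correct. The setting is theirs: a conditional Gaussian Bayesian network in which no discrete variable has a continuous parent, together with a strong junction tree. Zero probabilities and deterministic linear relations are allowed. The scheme yields weak and strong marginals, both initially and conditionally on almost every value of the evidence.

The proof reads a potential as a block of linear equations and follows one invariant, the independence of the residuals of different blocks. The recursive combination used in initialization turns out to be forward substitution in a triangular system, and can be replaced by a single formula.

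**Key words:** Bayesian networks, CG potentials, deterministic relations, linear structural equations, strong junction trees.

## 1 Introduction

Bayesian networks with conditional Gaussian (CG) distributions admit exact local computation (Lauritzen 1992). Lauritzen and Jensen (2001), henceforth LJ, showed how to carry it out in the architecture of Lauritzen and Spiegelhalter (1988) using only probabilities, means, regression coefficients and covariances. Their scheme allows deterministic relations and gives full marginal distributions.

The main difficulty is that two regressions can be composed only when one of them comes first, whereas a clique may hold two potentials that each condition on a response of the other. LJ resolve this by a recursion that decomposes the potentials and discards vanishing coefficients. They show by a d-connection argument that it cannot get stuck. They justify the marginals through results of Lauritzen (1992, 1996), and the evidence rule by an integral calculation, written out for a potential with a single response.

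The closest later work is that of Cowell (2005), who avoids the recursion by passing to univariate regressions on an elimination tree and using the arc reversals of Shachter and Kenley (1989). The reversals must be sequenced so that no directed cycle appears, for which he uses a topological order. Madsen (2006) combines arc reversal with lazy propagation. Other approaches change the representation, to square-root information factors for nonsingular covariances (Agrawal and Dellaert 2026), or to products of canonical factors and delta functions for purely Gaussian networks (Schoeman *et al.* 2022).

Here we keep the potentials of LJ and change the argument. An arc reversal does two things at once: it substitutes one equation into another, and it regresses one error on another. We separate the two. Substitution always respects a topological order. Regression may violate it, but during initialization it alters only equations that stay behind in their clique. The equations that travel therefore form a triangular system, which can simply be solved. Neither step disturbs the independence of the errors, and correctness follows from this. No d-connection, sequencing of reversals, or algebraic laws for a partial product are needed.

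The ingredients are classical. Solving recursive linear equations goes back to path analysis (Wright 1934), and noisy linear equations have served as units of information in, for example, Monney (2003). The moment calculations are those of Lauritzen (1992). The dominating measure used for evidence is the device of Gottardo and Raftery (2008). What is offered here is the closed form of recursive combination and the resulting proof, which assumes none of the results on propagation cited above. As in LJ, stability refers to the choice of parameters; no bound on rounding errors is claimed.

## 2 CG distributions

The variables form a finite set $V=\Delta\cup\Gamma$. Those in $\Delta$ are discrete with finitely many states, and those in $\Gamma$ are real. We write $X=(I,Y)$ for the discrete and continuous parts, and $X_M=(I_M,Y_M)$ for the variables in $M\subseteq V$. We consider measures
$$\mu(i,dy)=w(i)\,Q_i(dy),$$
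where $w\ge 0$ and each $Q_i$ is a Gaussian distribution, possibly singular. It is convenient to have $Q_i$ specified even when $w(i)=0$. If $w$ sums to one, $\mu$ is a *CG distribution*.

The *strong marginal* of $M$ is the distribution of $X_M$. Its *weak marginal* consists of the distribution of $I_M$ together with the conditional mean and covariance of $Y_M$ given $I_M$.

We use two standard facts, both valid for singular covariances: affine images of Gaussian vectors are Gaussian, and uncorrelated subvectors of a Gaussian vector are independent.

## 3 Mixed networks and the main result

A *mixed Bayesian network* has a directed acyclic graph on $V$ in which all parents of discrete variables are discrete. The weight $w$ is the product of the conditional probability tables of the discrete variables, and $Q_i$ is the distribution of the solution of
$$Y_v=\alpha_v(i)+\beta_v(i)^\top Y_{\mathrm{pa}(v)}+\varepsilon_v,\qquad v\in\Gamma. \tag{1}$$
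The errors $\varepsilon_v\sim\mathcal N(0,\gamma_v(i))$ are independent, $\gamma_v(i)\geq0$, and the parameters depend on $i$ only through the discrete parents of $v$. We fix an order $<$ on $\Gamma$ in which parents precede their children.

A *junction tree* is a rooted tree of subsets of $V$, called cliques. Every family $\{v\}\cup\mathrm{pa}(v)$ lies in some clique, and the cliques containing any one variable form a subtree. We draw the root at the top. The *separator* $S_W$ is the intersection of the clique $W$ with the clique directly above it, and is empty for the root. Each variable lies in $W\setminus S_W$ for exactly one clique $W$, its *home*, and all other cliques containing it are below its home. The tree is *strong* if for every clique
$$S_W\subseteq\Delta\quad\text{or}\quad W\setminus S_W\subseteq\Gamma. \tag{2}$$

LJ state their conclusions in the course of describing the scheme. We collect them as follows, and define the operations in the sections below.

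**Theorem.** *Consider a mixed Bayesian network, with zero probabilities and variances allowed, and any strong junction tree for it. The following computations are well defined and use only CG potentials.*

1. *COLLECT leaves in each clique $W$ the conditional distribution of $X_{W\setminus S_W}$ given $X_{S_W}$. Composing these over a subtree that contains the root gives the strong marginal of the variables in that subtree. This holds whether potentials are combined by formula (4) or by the recursion of LJ.*
2. *DISTRIBUTE gives the weak marginals of all cliques and separators. The weak marginal of any set $M$ is then found by messages for which a clique $W$ handles only variables in $W\cup M$.*
3. *PUSH gives the strong marginal of any set as a finite mixture. For a single continuous variable, only that variable is added to any clique, and the mixture is indexed by the discrete variables of one clique.*
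4. *Evidence on any set of variables can be entered one variable at a time, followed by COLLECT. For almost every value of the evidence under its own distribution, the conclusions of 1–3 then hold for the conditional distribution. The normalizing constant is the density of the evidence with respect to the measure specified in Section 7.*

## 4 Operations on potentials

### 4.1 Potentials and residuals

A *CG potential* $\phi=[p,A,B,C](H\mid T)$ has a domain whose continuous variables are divided into a *head* $H$ and a *tail* $T$. For each configuration of the discrete variables in the domain it gives a weight $p\ge0$, a vector $A$, a matrix $B$ and a covariance matrix $C$. The configuration is usually suppressed in the notation. The *residual* of $\phi$ is the affine function
$$r_\phi=y_H-A-By_T .$$
We freely extend domains, by adding discrete variables on which nothing depends or tail variables with zero columns in $B$.

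A family of potentials *represents* $\mu$ if

- every continuous variable is in exactly one head;
- the product of the weights is $w$;
- for every $i$, the residuals are independent under $Q_i$, with $r_\phi\sim\mathcal N(0,C_\phi)$.

The network supplies such a family: its probability tables, with empty heads, and the equations (1), with weight one and residuals $\varepsilon_v$.

A potential is *ordered* if, in every configuration, $B_{vu}=0$ unless $u<v$. The potentials supplied by the network are ordered.

### 4.2 Combination

Take any number of potentials with disjoint heads. Let $H$ be the union of the heads and $T$ the set of their other continuous variables. Stacking the residuals gives
$$r=(\mathrm{Id}-B_H)\,y_H-A-B_T\,y_T . \tag{3}$$
Let $p$ be the product of the weights and $C$ the block-diagonal matrix of the covariances. If $B_H$ is nilpotent in every configuration, the *combination* is
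$$[\,p,\;LA,\;LB_T,\;LCL^\top](H\mid T),\qquad L=(\mathrm{Id}-B_H)^{-1}=\mathrm{Id}+B_H+B_H^2+\cdots. \tag{4}$$
Its residual is $Lr$, which is a linear function of the residuals it replaces. Hence *combining members of a representation gives a representation.*

We need (4) in two situations. If there are two potentials and the head of the second is disjoint from the domain of the first, then $B_H^2=0$. In this case (4) is ordinary composition of regressions, which LJ call *direct combination*.

The second situation is that *ordered potentials with disjoint heads can always be combined, and the result is ordered.* Indeed, $B_H$ is then strictly lower triangular, so that multiplying by $L$ is forward substitution. The $(v,u)$ entry of $LB_T$ is a sum of products of coefficients along sequences $v>\dots>u$, and so vanishes unless $u<v$.

**Example 1** Let one potential have residuals $y_1$ and $y_3-by_2$, and another the residual $y_2-ay_1$, where $a,b\ne0$. Each has a head variable of the other in its tail, so direct combination is impossible. In the order $1,2,3$, however, (4) applies with
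$$B_H=\begin{pmatrix}0&0&0\\a&0&0\\0&b&0\end{pmatrix},\qquad L=\begin{pmatrix}1&0&0\\a&1&0\\ab&b&1\end{pmatrix}.$$
This is so whatever the covariance of the two residuals in the first potential. □

### 4.3 Marginals and complements

Let $S$ be a subset of the domain of $\phi$ that contains its tail. Suppose that $S$ either contains all discrete variables of the domain or consists of discrete variables only. Partition the head into $H_1=H\cap S$ and $H_2=H\setminus S$, and partition $A$, $B$, $C$ and the residual $(r_1,r_2)$ accordingly.

Write $p=p^*q$, where $p^*$ is the sum of $p$ over the discrete variables outside $S$, and $q$ sums to one over these variables. Where $p^*=0$, any such $q$ will do. Choose a matrix $K$ with $KC_{11}=C_{21}$. One exists: for $(\varepsilon_1,\varepsilon_2)\sim\mathcal N(0,C)$, let $K\varepsilon_1$ be the orthogonal projection of $\varepsilon_2$ on the span of the components of $\varepsilon_1$. It follows that the choice $K=C_{21}C_{11}^-$ of LJ is also a solution, for any $C_{11}^-$ with $C_{11}C_{11}^-C_{11}=C_{11}$.

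To *split* $\phi$ at $S$ is to replace it by its *marginal* and its *complement*,
$$[\,p^*,A_1,B_1,C_{11}](H_1\mid T),\qquad [\,q,\;A_2-KA_1,\;(K:B_2-KB_1),\;C_{22}-KC_{12}](H_2\mid H_1\cup T).$$
The marginal has domain $S$: either no discrete variable has been removed, or $H_1=T=\emptyset$ and only $p^*$ remains.

The two residuals are $r_1$ and $r_2-Kr_1$. They are jointly Gaussian with cross-covariance $C_{21}-KC_{11}=0$, hence independent, and the second has covariance $C_{22}-KC_{12}$. Thus *splitting a member of a representation gives a representation.* Also, *the marginal of an ordered potential is ordered,* since it only retains some rows of $B$.

### 4.4 Recursive combination

This subsection serves only to identify (4) with the operation of LJ. An implementation that uses (4) can do without it.

LJ combine two potentials $\phi$ and $\psi$ with disjoint heads as follows. Tail variables whose columns vanish identically are dropped. If direct combination is then possible in either order, it is used. Otherwise one chooses a factor, say $\phi$, that has head variables outside the domain of the other, and splits it at the rest of its domain. The marginal is combined recursively with $\psi$, and the result is combined directly with the complement. The procedure fails if no factor can be chosen.

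*For ordered potentials the procedure never fails, and it returns (4).* If direct combination is impossible, consider the last variable, in the order $<$, of the two heads together. Its column in the potential where it is not a head variable is zero, so it has been dropped there. Hence a factor can be chosen. Whichever factor is chosen, its marginal is ordered and has a smaller head, so the recursive call succeeds by induction. The final direct combination is possible because the head of the complement meets neither $\psi$ nor the marginal. This is the counterpart of the acyclicity argument of LJ.

Each step preserves the product of the weights, multiplies the stacked residual by a matrix, and transforms the covariance accordingly. The output therefore has residual $Gr$ and covariance $GCG^\top$ for some $G$, with $r$ as in (3). Its coefficient of $y_H$ is the identity, so $G(\mathrm{Id}-B_H)=\mathrm{Id}$ and $G=L$. The same argument shows that several ordered potentials may be combined two at a time, in any order.

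## 5 Initialization

### 5.1 Collecting towards the root

Assign each potential of the network to any clique containing its family. In COLLECT, a clique $W$ acts after all cliques below it have done so. It combines the potentials it holds, extends the result to the domain $W$, and splits it at $S_W$. It stores the complement and sends the marginal to the clique above. At the root the marginal is a number $Z$.

We check by induction that every step is defined, and that all potentials other than stored complements are ordered. By Section 4.2, the combination at $W$ exists and is ordered.

Let $v$ be a continuous variable with home $W$. It is in the head of some potential. This is not a stored complement, since the head of a complement consists of variables whose home is the storing clique. The potential is therefore held by a clique that contains $v$ and has not yet sent its message. The only such clique is $W$.

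Thus the combined potential has all continuous variables of $W\setminus S_W$ in its head, and its tail lies in $S_W$. By (2) it can be split at $S_W$, and the marginal sent on is ordered. This completes the induction. By Section 4, the potentials represent $\mu$ throughout.

### 5.2 The resulting chain

Call a family a *chain* if it has one potential $\phi_W$ for each clique, with domain $W$, head $H_W=(W\setminus S_W)\cap\Gamma$ and tail $T_W=S_W\cap\Gamma$. The chain is *normalized* if each weight $p_W$ sums to one over the discrete variables of $W\setminus S_W$. COLLECT ends with a normalized chain and the factor $Z$. The product of the normalized weights sums to one, as is seen by summing from the leaves upwards. So $Z$ is the total mass of $\mu$, and if $Z>0$ the chain represents $\mu/Z$.

List the cliques in any order in which each follows the one above it. If a chain represents $\mu$, then under $Q_i$
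$$Y_{H_W}=A_W+B_WY_{T_W}+r_W, \tag{5}$$
where the $r_W\sim\mathcal N(0,C_W)$ are independent and the variables in $T_W$ have their homes earlier in the list. These equations generate $Y$ recursively, and so determine $Q_i$. Conversely, every chain defines distributions $Q_i$ by (5) and represents the corresponding measure.

For a normalized chain, $X$ can therefore be generated clique by clique, drawing $I_{W\setminus S_W}$ from $p_W$ and then $Y_{H_W}$ from (5). Consequently *$\phi_W$ is the conditional distribution of $X_{W\setminus S_W}$ given all variables of earlier cliques,* and it involves only $X_{S_W}$ among these. Any subtree containing the root can be listed first. Together with Section 4.4, this proves part 1 of the theorem.

### 5.3 Distributing from the root

For disjoint sets $N$ and $D$, say that a potential with domain $N\cup D$ and head $N\cap\Gamma$ *describes $N$ given $D$* if two conditions hold almost surely. Its weight is the conditional distribution of $I_N$ given $X_D$; and given $(I_N,X_D)$, its residual has mean zero and covariance $C$. A description given $\emptyset$ is a weak marginal. In a normalized chain, $\phi_W$ describes $W\setminus S_W$ given $S_W$. Descriptions obey two rules.

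**(a)** *If $\phi$ describes $N$ given $D$, and $\psi$ describes $N'$ given $N\cup D$, then their direct combination describes $N\cup N'$ given $D$.*

The weight of $\psi$ involves no continuous variable. Hence the weights multiply, and $I_{N'}$ is independent of $Y_N$ given $(I_N,X_D)$. In particular, $r_\phi$ keeps its moments when we also condition on $I_{N'}$. Given $(I_{N'},X_{N\cup D})$, the residual $r_\phi$ is known, while $r_\psi$ has mean zero and covariance $C_\psi$. So, given $(I_{N\cup N'},X_D)$, the stacked residual has mean zero and block-diagonal covariance. Multiplication by $L$ gives the claim.

**(b)** *Continuous variables can be removed from $N$. If $D\subseteq\Delta$, so can discrete variables.*

For continuous variables, delete the corresponding rows of $A$ and $B$, and rows and columns of $C$. For discrete variables the tail is empty, and the laws of total expectation and variance give
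$$\tilde p=\sum p,\qquad \tilde A=\frac1{\tilde p}\sum pA,\qquad \tilde C=\frac1{\tilde p}\sum p\,\{C+(A-\tilde A)(A-\tilde A)^\top\}.$$
The sums are over the variables removed, and $\tilde A,\tilde C$ may be set to zero where $\tilde p=0$.

DISTRIBUTE starts at the root, whose potential is its own weak marginal. Any other clique $W$ receives the weak marginal of $S_W$, computed by (b) in the clique above. It combines this directly with $\phi_W$, which by (a) gives the weak marginal of $W$. The chain itself is left unchanged.

## 6 Computation of marginals

### 6.1 Weak marginals of arbitrary sets

Given $M$, take a subtree whose cliques cover $M$, and let $W_0$ be its top clique. For a clique $W$ below $W_0$, let $M_W$ consist of the variables in $M$ whose home is $W$ or lies below $W$. Working upwards, each such clique with $M_W\neq\emptyset$ combines $\phi_W$ directly with the messages from below. It removes the variables in $W\setminus(S_W\cup M)$ by (b) and sends the result upwards.

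By induction, this message describes $M_W$ given $S_W$. To see this, let $W'$ be directly below $W$, and list the branch starting at $W'$ last in Section 5.2. This shows that the variables with homes in that branch are independent of all others given $X_{S_{W'}}$. The message from $W'$ therefore also describes $M_{W'}$ given $W$ and the sets already absorbed at $W$, so (a) applies. Rule (b) applies because, by (2), a discrete variable is removed only when $S_W\subseteq\Delta$.

Finally, $W_0$ combines its weak marginal with its messages and removes all variables outside $M$. This gives the weak marginal of $M$ and proves part 2.

### 6.2 Moving a variable towards the root

Say that a potential has *empty tail* if its matrices $B$ vanish, so that its tail variables can be dropped. This is always so at the root.

Suppose that $v$ is in the head of a chain potential $\phi_W$ whose tail is not empty. Then $S_W$ contains a continuous variable, so by (2) it contains all discrete variables of $W$. We may therefore split $\phi_W$ at $S_W\cup\{v\}$. The operation PUSH keeps the complement in $W$, adds $v$ to the clique $U$ directly above, and combines $\phi_U$ directly with the marginal.

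The home of $v$ is now $U$. The enlarged tree satisfies (2), since $W\setminus S_W$ remains continuous, $U\setminus S_U$ gains only a continuous variable, and no other separator changes. The potentials form a chain for this tree, and by Section 4 they represent the same measure. A normalized chain stays normalized, as $p_W=1$ in that case.

LJ also push several variables in one step. Whenever the complement is defined, this is again a split followed by a direct combination, and preserves the representation. When only a weak marginal is available, it is passed upwards as in Section 6.1.

### 6.3 Strong marginals

Given $M$, apply PUSH to its continuous variables until each is in the head of a potential with empty tail. This terminates, because every step raises the home of a variable. Let $J$ consist of the discrete variables in $M$ and in the cliques of these potentials.

The residuals of these potentials have the form $Y_H-A$. By the definition of a representation, $Y_M$ thus has distribution $\mathcal N(\xi(i_J),\Sigma(i_J))$ under $Q_i$. Here $\xi$ is a subvector of the stacked vectors $A$, and $\Sigma$ is the corresponding submatrix of the block-diagonal matrix of the covariances $C$. The strong marginal is therefore
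$$\sum_{j}P(I_J=j)\;\delta_{j_{M\cap\Delta}}\times\mathcal N(\xi(j),\Sigma(j)),$$
where $\delta$ denotes a point mass. The mixing weights are the weak marginal of $J$, found as in Section 6.1.

If $M$ is a single continuous variable, no other variable has been added to any clique. The set $J$ then lies in one clique, whose probabilities are known from DISTRIBUTE. This proves part 3.

## 7 Incorporating evidence

Let a chain, not necessarily normalized, represent $\mu$. Evidence on a discrete variable is entered by multiplying the weight of one clique containing it by the indicator of the observed state. The new chain represents the restriction of $\mu$ to that state.

To enter $Y_v=y$, first PUSH $v$ until it is in the head of a potential $\phi_W$ with empty tail. Drop the tail and split $\phi_W$ at $\{v\}\cup(W\cap\Delta)$. The marginal has residual $Y_v-a(i)$, with variance $c(i)$ say, where both $a$ and $c$ depend only on $i_W$. Define
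$$F=\{a(i):c(i)=0\},\qquad
f_i(y)=\begin{cases}
\mathbf 1\{y=a(i)\}, & c(i)=0,\\[4pt]
\mathbf 1\{y\notin F\}\,\dfrac{e^{-(y-a(i))^2/(2c(i))}}{\sqrt{2\pi c(i)}}, & c(i)>0 .
\end{cases}$$
Multiply the weight of the marginal by $f_i(y)$, transfer that weight to the complement, and discard the marginal. Then substitute $y$ for $y_v$ in all tails and delete $v$ from the tree. This is the rule of LJ, whose two cases are $y\in F$ and $y\notin F$. The result is a chain on the original strong tree with $v$ removed. It represents a measure
$$\mu^y(i,dz)=w(i)f_i(y)\,Q_i^y(dz),$$
where $z$ denotes the remaining continuous variables and $Q_i^y$ is defined by (5).

To justify the rule, let $\nu$ be Lebesgue measure plus counting measure on the finite set $F$. For every $i$, the function $f_i$ is the density of $\mathcal N(a(i),c(i))$ with respect to $\nu$. Under $Q_i$, the variable $Y_v$ is independent of all the other residuals, because $Y_v-a(i)$ is itself the residual of the marginal. The remaining variables are generated from $Y_v$ and those residuals by (5), so $Q_i^y$ is their conditional distribution given $Y_v=y$. Hence
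$$\mu(i,dy,dz)=\nu(dy)\,\mu^y(i,dz). \tag{6}$$

Now start from the network distribution and enter observations $e=(e_1,\dots,e_k)$ in turn. Write $\nu_m$ for the measure $\nu$ at step $m$, taking counting measure when the variable is discrete. The matrices $B$ and $C$, and hence the PUSH operations performed, do not depend on the observed values, while the vectors $A$ depend on them affinely. Thus everything depends measurably on the earlier observations. By repeated use of (6), the joint distribution of the evidence and the remaining variables is
$$\nu_1(de_1)\,\nu_2(de_2\mid e_1)\cdots\nu_k(de_k\mid e_1,\dots,e_{k-1})\;\mu^e, \tag{7}$$
where $\mu^e$ is the measure represented by the final chain.

Let $Z(e)$ be the total mass of $\mu^e$. Integrating out the remaining variables in (7) shows that $Z(e)$ is the density of the evidence with respect to $\nu_1\cdots\nu_k$. In particular it is positive almost surely, and $\mu^e/Z(e)$ is the conditional distribution given the evidence. If all the sets $F$ are empty, the reference measure is the usual product of Lebesgue and counting measures.

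It remains to apply COLLECT to the final chain. No head meets its own separator, so the messages consist of weights only. They yield $Z(e)$ and a normalized chain for $\mu^e/Z(e)$. Sections 5.2, 5.3 and 6 apply to every normalized chain on a strong junction tree. This proves part 4 and completes the proof of the theorem.

**Example 2** Let $I$ be uniform on $\{0,1\}$, with $Y=0$ when $I=0$ and $Y$ standard normal when $I=1$. Then $F=\{0\}$. Observing $Y=0$ gives $I=0$, and $Z=1/2$ is the probability of the observation. Observing $y\neq0$ gives $I=1$, and $Z$ is half the standard normal density at $y$.

If instead $I=0$ has probability zero, the rule returns $Z=0$ at the single point $y=0$. The words "almost every" in the theorem therefore cannot be omitted for this rule. □
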